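# Polynomial Time Distance-Optimal and Near-Time-Optimal Multi-Robot Path Planning for Random Instances in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study labeled multi-robot path planning on an obstacle-free $m_1\times m_2\times m_3$ grid of bounded aspect ratio, with uniformly random starts and goals at any fixed density $0<\rho<1$. We give a deterministic polynomial time algorithm that, with high probability, returns a plan of *exactly* minimum total distance whose makespan is within a factor $1+O(1/\log m_1)$ of the minimum. Every robot follows a shortest path, except for $X$ robots that take two extra steps each. A matching lower bound shows that these detours are unavoidable. Their number $X$ is asymptotically Poisson with mean $\rho^2(m_1^3+m_2^3+m_3^3)/(4m_1m_2m_3)$. On a cube at density $1/3$, for example, all robots can follow shortest paths in an asymptotically time-optimal plan with probability tending to $e^{-1/12}\approx0.92$.

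## I. Introduction

Multi-robot path planning (MRPP) asks for collision-free paths that take labeled robots from their starts to their goals. Two costs matter for a UAV fleet: the makespan and the total distance flown. Each is NP-hard to minimize, and in general they cannot be minimized together [3].

Guo, Feng and Yu [1] showed that random instances on 3D grids behave much better. At density $1/3$, their planner achieves makespan $m_1+2m_2+2m_3+o(m_1)$, against a lower bound of $m_1+m_2+m_3-o(m_1)$. It sends robots through intermediate positions that need not lie between their starts and goals.

In this work, we determine how far this result can be improved in both costs at once. Call two robots an *inverted pair* if their starts and goals all lie on one grid line and the order of their starts is opposite to that of their goals. Let $X$ be the number of inverted pairs, and let $d_i$ be the Manhattan distance from the start of robot $i$ to its goal.

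**Theorem 1.** *Fix $0<\rho<1$ and $\alpha>0$. Consider $\lfloor\rho m_1m_2m_3\rfloor$ robots with uniformly random starts and goals on an obstacle-free grid with $m_1\ge m_2\ge m_3\ge\alpha m_1$, and let $m_1\to\infty$.*

1. *With high probability, a deterministic polynomial time algorithm returns a plan with total distance $\sum_i d_i+2X$ and makespan $m_1+m_2+m_3+O(m_1/\log m_1)$.*
2. *With high probability, every plan has total distance at least $\sum_i d_i+2X$ and makespan at least $m_1+m_2+m_3-O(m_1/\log m_1)$.*
3. *For every fixed $j$, $\Pr(X=j)=e^{-\mu}\mu^j/j!+o(1)$, where*
$$\mu=\frac{\rho^2(m_1^3+m_2^3+m_3^3)}{4m_1m_2m_3}.$$

The Poisson law is particular to three dimensions. On a cube of side $m$, there are $\Theta(m)$ robots confined to a line and $\Theta(m^2)$ lines, which is the critical regime of the birthday problem. The difficult part is to show that nothing else forces a detour. At high density there are fully packed clusters, and $\Theta(m^2)$ robots cannot leave a plane even once.

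The result is asymptotic. Its construction uses high powers of $\log m_1$ and is not meant for the grid sizes tested in [1].

**Related Work.** The closest results are [1] and its journal extension [2]. The latter obtains the same makespan bound up to density $1/2$ and a larger constant ratio at full density. Yu [5] and Demaine et al. [6] give constant-factor guarantees for dense grids, including guarantees on distance. Geft and Halperin [4] show that deciding whether all robots can use shortest paths is NP-hard on 2D grids with obstacles. We know of no published result that determines the exact minimum distance of random instances at constant density.

We take the use of one-way highways from [1]. Pushing a chain of robots toward a vacancy resembles priority inheritance in PIBT [7]. Our timetable uses dimension order and a farthest-first departure rule, both familiar from packet routing [8]. Its continuum limit is a generalized incompressible flow in the sense of Brenier [9]. The proofs use no results from these papers.

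## II. Preliminaries

### A. Multi-Robot Path Planning on 3D Grids

We use the 6-connected grid on $[m_1]\times[m_2]\times[m_3]$ and call its vertices *sites*. Write $m=m_1$, $N=m_1m_2m_3$ and $n=\lfloor\rho N\rfloor$. The coordinates are $x,y,z$, with $z$ vertical.

In one step, each robot waits or moves to a neighboring site. No two robots may share a site or exchange positions along an edge. As in [1], [2], robots may follow one another and rotate along cycles. The *total distance* is the number of moves.

The starts $s_i$ and goals $g_i$ are two independent uniformly random injections of $[n]$ into the grid. Thus any $k$ prescribed start–goal pairs, with distinct starts and distinct goals, all occur with probability

$$\frac{(n)_k}{(N)_k^2}\le\Big(\frac{\rho}{N-k}\Big)^k, \tag{1}$$

where $(n)_k$ is the falling factorial.

A move of robot $i$ along axis $a$ is *forward* if it has the sign of $g_{ia}-s_{ia}$. A walk from $s_i$ to $g_i$ made of forward moves is a shortest path and stays inside the grid. We may therefore describe the construction on $\mathbb Z^3$, with all outside sites initially empty.

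Distances between sites are in the maximum norm unless stated otherwise. Constants may depend on $\rho$ and $\alpha$, and $m$ is sufficiently large. "With high probability" means with probability $1-o(1)$. The notation $\tilde O$ hides powers of $\log m$.

### B. Two Tools for Forward Motion

**Lemma 1 (Push or Rotate).** *Let $Y$ be a finite set of occupied sites, with arrows from each of them to other sites. Suppose every site of $Y$ has an arrow and at most one has only one. Then from any site of $Y$, the arrows lead either out of $Y$ or to a directed cycle of length at least three.*

*Proof.* Otherwise we reach a strongly connected component inside $Y$ that no arrow leaves and that has no such cycle. It has at least two sites. Each of its arrows lies on a cycle, and so has a reverse arrow. The component is therefore a tree of two-way arrows. Two of its leaves have one arrow each, a contradiction. ∎

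Our arrows will always represent forward moves. If a simple path of arrows ends at an empty site, all robots on it can advance. We call this a *push*; it vacates the first site. Robots on a cycle of length at least three can *rotate*. A robot can make only boundedly many forward moves inside a bounded region, so these operations terminate. In a region of diameter $\tilde O(1)$, there are $\tilde O(1)$ of them.

**Lemma 2 (Corridors).** *Suppose two sites differ by at least $10$ in two coordinates. Then a shortest path between them avoids any four given sites that are more than $4$ away from both ends.*

*Proof.* By symmetry, let the ends be $0$ and $(A,B,C)$, with $A,B\ge10$ and $C\ge0$. For $j=0,\dots,4$, join the points

$$0,\ (j,0,0),\ (j,B-j,0),\ (A-j,B-j,0),\ (A-j,B-j,C),\ (A,B-j,C),\ (A,B,C).$$

These five paths are disjoint outside the balls of radius $4$ around the ends. One of them misses all four sites. ∎

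## III. Methods

### A. Overview

The plan has $T=O(\log m)$ *stages* of straight travel, separated by local rearrangements. Let $\lambda$ be the power of two in $[m/\ln m,2m/\ln m)$, and put $\epsilon=(1-\rho)/4$. We use the following scales, all polylogarithmic:

$$q=\lceil\ln^2m\rceil,\quad r=q^3,\quad\kappa=10r,\quad\ell=\kappa^2,\quad\Delta=\ell^4,\quad H=q\Delta,$$

$$Z=q\ell H,\quad R=q\ell Z,\quad b=(T+3)R,\quad U=qb.$$

Partition $\mathbb Z^3$ into *blocks*, which are cubes of side $H$. A *tube* is an infinite axis-parallel prism with a $U\times U$ cross-section.

Let $\delta_{ia}=|g_{ia}-s_{ia}|$. This component is *long* if $\delta_{ia}\ge b$ and *short* otherwise. Let $\sigma_{ia}$ be the sign of $g_{ia}-s_{ia}$ for a long component, and $0$ for a short one.

A robot with zero, one, two or three short components is a *regular*, *plane*, *line* or *point* robot, respectively. All but the regular robots are *special*. Line and point robots are *narrow*.

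Each rearrangement uses up a small part of the forward travel, about $\sigma_i\mathbf R$. Here $\mathbf R=(R_1,R_2,R_3)=(R,R,Z)$, and products of vectors are coordinatewise.

> **Algorithm 1.**
> 1. Run the *opening* (Section III-D) from the starts, obtaining a configuration $B_0$. Run it on the reversed instance, with starts and goals exchanged, obtaining $A_{T+1}$.
> 2. Fix the motion of the narrow robots (Section III-E).
> 3. Choose the configurations $A_t$ before and $B_t$ after each stage $t$ (Section III-F).
> 4. For $t=1,\dots,T$, rearrange $B_{t-1}$ into $A_t$ and run stage $t$.
> 5. Rearrange $B_T$ into $A_{T+1}$ and play the second opening backward.

The algorithm reports failure if a required choice is unavailable or a step exceeds its bound. We prove that it succeeds under conditions (T1)–(T4) below.

### B. The Timetable and the Highways

Each stage has an axis and a length $h$. During the stage, all moves are parallel to that axis.

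The first three and last three stages are *end stages*. Each triple uses the three axes in turn, with length $b$, and only narrow robots move in them. In between, we treat the axes one at a time. Axis $a$ has:

- $\lceil m_a/\lambda\rceil$ *coarse stages* of length $\lambda$;
- then one *fine stage* of length $h$ for each $h\in\{\lambda/2,\lambda/4,\dots,1\}$ and each residue $\gamma$ modulo $\Gamma=\lceil2/\epsilon\rceil$.

The lengths of all stages add up to $m_1+m_2+m_3+O(\lambda)$.

Consider a long component $a$ of a regular or plane robot. Write

$$\delta_{ia}-(T+3)R_a=j\lambda+w,\qquad j\ge0,\quad0\le w<\lambda.$$

Let $k_0=\lfloor(m_a-g_{ia})/\lambda\rfloor$ if $\sigma_{ia}=1$, and $k_0=\lfloor(g_{ia}-1)/\lambda\rfloor$ if $\sigma_{ia}=-1$. The robot *advances* by $\lambda$ in the coarse stages numbered $k_0+1,\dots,k_0+j$. These exist because $k_0+j\le m_a/\lambda$. It advances by $h$ in the fine stage $(h,\gamma)$ if $j\equiv\gamma$ and $h$ occurs in the binary expansion of $w$. Otherwise it *rests*.

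For $0\le t\le T+1$, the *waypoint* of such a robot is

$$p_i(t)=s_i+\sigma_i\big((t+1)\mathbf R+W_i(t)\big),$$

where $W_i(t)$ is the vector of distances advanced before stage $t$. In its long coordinates, $p_i(T)$ equals $g_i-2\sigma_i\mathbf R$.

For a narrow robot, coordinate $a$ of the waypoint is $s_{ia}+\sigma_{ia}\min(\delta_{ia},\theta)$. Here $\theta$ is the total length of the coarse and fine stages of axis $a$ before stage $t$.

The *profile* of the $k$-th coarse stage of axis $a$ is

$$f(u)=\frac1M\max\{0,\min(u,M-u,\tau,M-\tau)\},\qquad M=m_a,\quad\tau=k\lambda.$$

All other stages have profile $f=0$. We regard $t=0$ as a stage in which everyone rests.

We require the following for all $t$.

- **(T1)** The robots with waypoints in any cube of side $U$ have at most three short components in total.
- **(T2)** No tube contains the waypoints of three narrow robots, or of two if one is a point robot.
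- **(T3)** For $t\le T$, consider the regular robots with waypoints in any one block, and evaluate $f$ at a corner of that block. At most $(\rho f+0.6\epsilon)H^3$ of them advance in each direction, and at most $(\rho(1-2f)+0.6\epsilon)H^3$ rest.

For a stage with axis $a$, give each site $v$ the numbers

$$\chi=\frac{(v_1+v_2+v_3-v_a)\bmod q}{q},\qquad\varphi=\epsilon+\rho f(v_a).$$

The site has *class* plus if $\chi<\varphi$, minus if $\chi>1-\varphi$, and rest if $\varphi+\epsilon/2<\chi<1-\varphi-\epsilon/2$. Some sites have no class.

**Lemma 3 (Highways).** *In every block, the three classes have proportions $\rho f+\epsilon$, $\rho f+\epsilon$ and $\rho(1-2f)+\epsilon$, up to $o(1)$. The same holds in every axis-parallel $H\times H$ slice of a block. If the regular and plane robots stand on distinct sites of the classes matching their motion, they can execute the stage without colliding with one another.*

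*Proof.* The values of $\chi$ are equidistributed in each block and each slice, since $q$ divides $H$. The proportions follow from $\rho=1-4\epsilon$.

Along a line parallel to the stage axis, $\chi$ is constant. As $\varphi<1/2$, no such line has both plus and minus sites. Moreover, $\varphi$ changes by $o(1)$ over distance $\lambda$, so a moving robot never reaches a rest site. The moving robots on each line advance in lockstep. ∎

### C. Local Rearrangement on Streets

For every height $z$ and every $c\equiv\kappa z\pmod\ell$, the three rows $y=c-1,c,c+1$ at that height form an *$x$-street*. The column $x=c$ at that height is a *$y$-street*.

The offset changes with $z$, so the center lines of distinct parallel streets are at least $\kappa$ apart. Streets thus cover an $O(1/\kappa)$ fraction of any axis-parallel square of side $H$. They never cover an axis-parallel $5\times5$ square.

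At the start of a rearrangement, call a street *open* if it is empty and *closed* otherwise. A *cell* is a component of a horizontal plane with the open streets removed. A *parking spot* is a site on the middle row of an open $x$-street that is not on an open $y$-street. All other sites of open streets are *roads*.

**Lemma 4 (Street Routing).** *Suppose that among any three consecutive parallel streets of a horizontal plane, one is open. Let some regular robots, the movers, have distinct targets off the open streets. Suppose that:*

- *no cell containing a mover or a target contains a non-mover;*
- *each mover's required displacement is within $2H$ of $\sigma_i\mathbf R$ or of $2\sigma_i\mathbf R$.*

*Then the movers can reach their targets by forward moves in $\tilde O(1)$ steps, while all other robots stay in place.*

*Proof.* Cells are rectangles with sides less than $3\ell$, bordered in their plane by roads.

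*Driving.* From any road, at most $3\ell$ forward moves lead to an outer row of an open $x$-street. Within $3\ell$ more moves, this row passes directly below or above an open $y$-street of the next plane. The robot can then step vertically onto that street. Within one plane, an outer row leads through an open $y$-street to any road sufficiently far ahead.

Consequently, two road sites are joined by a forward road path if their displacement has the robot's signs, its vertical part is at most $2Z$, and both horizontal parts are at least $R/4$. This uses $R=q\ell Z$.

*Emptying and filling a cell.* Give each mover in the cell its two horizontal arrows, and apply Lemma 1 repeatedly. Whenever a mover is pushed onto a road, it drives to a free parking spot within $Z/4$ of $p+\sigma_i\mathbf R/2$, where $p$ is its position before the rearrangement. It enters the spot from one outer row and will leave by the other. Both moves are forward.

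To fill an empty cell, take its desired contents, negate their signs, and compute a sequence of pushes and rotations that empties it. Play this sequence backward, fetching each robot from its parking spot when it is needed. The trips to and from parking both satisfy the driving condition.

*Order of work.* For $j=0,\dots,Z-1$, empty all cells with movers in the planes $z\equiv j\pmod Z$. Fill the target cells of a plane as soon as all residues within cyclic distance $2H$ of its own have been emptied. At that time, all robots destined for the plane are parked.

After step $j$, a mover can still be parked only if its original residue lies in $[0,4H]\cup[j-4H,j]$. The movers competing for one robot's permitted spots come from eight cubes of side $O(Z)$. Hence $O(Z^2H)$ of those spots are taken. There are $\Omega(Z^3/\ell)=\Omega(qZ^2H)$ of them, so one is free.

*Time.* The work for one cell takes $\tilde O(1)$ steps and stays within $3R$ of the cell. Partition space into cubes of side $10R$, with eight colors given by index parities. For each emptying or filling step, treat the colors in turn. Cubes of one color work concurrently, each handling its cells one at a time. The total time is $\tilde O(1)$. ∎

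### D. Opening the Streets

A configuration is *tidy* if only narrow robots stand on streets and each special robot is more than $3\ell$ from every other robot. The opening produces a tidy configuration.

It begins with two rounds of *tasks* that clear the streets. Each task works in one plane perpendicular to a street. Its arrows follow the long components that lie in that plane.

- Round 1 has a task for each three-site cross-section of an $x$-street.
- Round 2 has a task for each site of a $y$-street that is not on an $x$-street. Its plane may contain rows of $x$-streets. A vertical arrow into such a row is extended by one step to skip the row. It is omitted if the skipped site is occupied.

A push or rotation using extended arrows takes two steps. First the skipping robots move onto the skipped sites, and then everyone advances. A simple path, or a cycle of length at least three, uses each skipped site at most once.

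A task first examines its own street sites. While one of them is occupied, it explores the sites reachable from that site along arrows, stops at the first empty one, and pushes. If no empty site is reachable, it rotates a reachable cycle of length at least three. If there is no such cycle, it gives up.

A *witness* is a narrow robot, or two special robots whose starts are within $4r$ of each other. List the tasks in a fixed order, with round 1 first, and call a site *fresh* when it is first examined. Our last condition is:

- **(T4)** (a) No $q$ consecutively examined fresh sites are all occupied. (b) Among any $q$ consecutive cross-sections of an $x$-street, one is initially empty. (c) No tube contains the starts of three disjoint witnesses.

**Lemma 5 (Opening).** *Under (T1)–(T4), a tidy configuration can be reached in $\tilde O(1)$ steps by forward moves along long components. In it, each special robot is within $H$ of $s_i$. Each regular robot is within $H$ of $s_i$ or of $s_i+\sigma_i\mathbf R$.*

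*Proof.* *Range of the tasks.* Whenever a round 1 task finds an empty site outside its cross-section, it fills that site and reduces the number of robots on the cross-section. This happens at most three times. By (T4a), the task examines at most $3q+3$ sites. They form a connected set, so they lie within $4q$ of the street's center line.

A round 2 task at $v$ ends at the first empty site it finds, so it examines at most $q$ fresh sites. We claim that it stays within $r$ of $v$. By induction and the spacing of the streets, all previously examined sites of its plane within that distance come from the round 1 tasks of a single $x$-street.

By (T4b), among any $q$ consecutive values of $x$ there is one for which that street's task examined only its own cross-section. To cross such a value, the present task must examine a fresh site. It therefore spans fewer than $q(q+1)$ values of $x$. It also needs a fresh site at each height more than $4q$ from that street, so it spans fewer than $10q$ heights. This proves the claim.

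The tasks of each round thus use disjoint sets of sites and can run concurrently in $\tilde O(1)$ steps. No robot moves more than $3r$ in any coordinate. No task refills a street site cleared by another.

*Closed streets.* If a street is still occupied, a task at one of its sites gave up. By Lemma 1, that task encountered a robot with no arrow or two robots with one arrow each. Either these form a witness, or an arrow was omitted because a nearby round 1 task gave up and encountered a witness.

In both cases, a witness starts within $2r$ of the street. Distinct parallel streets have disjoint witnesses. By (T4c), no three consecutive parallel streets of a plane are closed.

*Making room.* Freeze each cell that contains a special robot. Regard the frozen cells as boxes, and repeatedly replace two boxes at distance at most $3\Delta$ by their bounding box. By (T1) and induction on the merges, each box has diameter $O(\Delta)$, and its frozen robots have at most three short components in total. In particular, it contains at most three frozen cells and at most $27\ell^2$ frozen robots.

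The *zone* of a final box $Q$ consists of the sites within $\Delta$ of $Q$. Different zones are disjoint.

Give every unfrozen robot a target in the block of $p_i(0)=s_i+\sigma_i\mathbf R$, off the streets and outside all zones. Streets and zones cover $o(H^3)$ sites of a block, so (T3) leaves enough room. Move these robots by Lemma 4. Each zone now contains only its frozen robots.

*Dispersing a box.* Inside $Q$, use arrows along all long components. If there is a point robot, leave it in place and omit the arrows into it. All other robots of $Q$ are then regular and keep at least two arrows. If there is no point robot, at most one robot is a line robot, and the others have at least two arrows. Lemma 1 applies in both cases.

Push and rotate until all robots other than a point robot have left $Q$. The $j$-th robot to leave continues straight to distance $\Delta-10\ell j$ from $Q$ before the next operation. Unless it is a line robot, it then makes at most four forward moves in each of two long directions to get off the streets.

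Later robots stop well short of earlier ones, so no collision occurs. The resulting configuration is tidy. Each frozen robot has moved $O(\Delta)<H/2$, and all zones can be treated concurrently. ∎

### E. The Narrow Robots

Narrow robots move only during the two openings and the stages. A point robot completes its whole trip in the first three stages.

Each line robot gets a *track* parallel to its long axis. This is normally the line through its start or the line through its goal.

Call two line robots with the same long axis *partners* if the other two coordinates of their starts differ by at most $3b$. By (T2), a robot has at most one partner. Partners can take different tracks unless all four of their endpoints lie on one line. In that case they share the line if they are not inverted. If they are inverted, one takes an adjacent line of the grid, which costs two extra moves. Robots that are not partners have different tracks.

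By (T2), the inverted pairs are disjoint and each consists of two partners. Thus exactly $X$ robots make a detour.

Choose an *entry* on each track, zero to four steps ahead of the robot's position in $B_0$ along its long axis. Choose an *exit* zero to four steps behind its position in $A_{T+1}$. We require that neither lies on a track with a different axis. By (T2), at most two tracks of each other axis meet the five candidates, so the choices exist.

The robot goes to its entry in the first three stages, one coordinate per stage. In the coarse and fine stages of its long axis, it moves at unit speed until it reaches its exit. In the last three stages, it goes to its position in $A_{T+1}$. Between stages, it is within $O(b)$ of its waypoint.

**Lemma 6 (Tracks).** *Under (T1) and (T2), narrow robots do not collide with one another during the stages.*

*Proof.* In an end stage, they are far apart by (T1).

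In any other stage, a moving robot stays on its track. That track contains no point robot, by (T2). It contains no line robot with another axis, by the choice of entries and exits. It may contain a partner, which is then not inverted with it.

By (T1), the partners' starts are far apart, and so are their goals. Their entries therefore have the same order as their exits. Both robots start together and move at unit speed until they arrive, so their signed separation is monotone in time. Its initial and final values have the same sign, and their order never changes. ∎

### F. Choosing and Connecting the Configurations

*Transition* $t$ is the rearrangement from $B_{t-1}$ to $A_t$, for $1\le t\le T+1$. A robot's two positions in these configurations are its *ends* in that transition. During transition $t$, every special robot will stay within $O(b)$ of $p_i(t)$.

A *private line* of a stage is a line parallel to its axis through a narrow robot. By (T2), at most two meet any block.

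For each stage, give every regular or plane robot a *station*, its position in $A_t$. The station lies in the block of its waypoint, has the class matching its motion, and is off the private lines. Its *image* after the stage's advance is the robot's position in $B_t$. Both station and image must be off the streets.

**Plane robots.** Choose their stations first, one at a time, keeping the short coordinate equal to that of the start. Require that in every transition, the ends of distinct special robots be more than $3\ell$ apart. The ends already fixed satisfy this, by tidiness and (T1).

By Lemma 3, the required class has at least $(\epsilon-o(1))H^2$ sites in the available slice. The streets exclude $O(H^2/\kappa)$ sites, and the private lines exclude $O(H)$. By (T1), previously chosen ends exclude $O(\ell^2)$. A station therefore exists.

In each transition, the two long coordinates of a plane robot advance by at least $Z-2H$. Its short coordinate changes only in the last transition, where it completes its displacement. At most two other special robots are nearby, by (T1). Lemma 2 gives a forward path, its *corridor*, that avoids their four ends.

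**Regular robots.** Require, in addition, that station and image avoid all corridors of their respective transitions. They must also be more than $3\ell$ from all ends of special robots in those transitions.

For a fixed block and class, the image is a fixed translate of the station. Only $O(1)$ corridors meet the block or that translate, each in at most $3H$ sites. All the restrictions together exclude $o(H^3)$ sites. By Lemma 3 and (T3), each class has $(0.4\epsilon-o(1))H^3$ sites to spare, so distinct stations can be assigned.

**Executing a transition.** For $t\le T$, first move the regular robots by Lemma 4. Its hypotheses hold for the following reasons.

- Only narrow robots stand on streets, so by (T2) no three consecutive parallel streets are closed.
- Sources and targets are off the streets and more than $3\ell$ from every special robot. They share no cell with one.
- By the definition of the waypoints and Lemma 5, each displacement is within $2H$ of $\sigma_i\mathbf R$ or $2\sigma_i\mathbf R$.

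Then move the plane robots along their corridors. By (T1), each corridor meets at most two others. Three rounds of disjoint corridors therefore suffice.

In transition $T+1$, reverse this order. The corridors are free of regular robots in $B_T$, and $A_{T+1}$ is tidy, so the same argument applies. Every transition takes $\tilde O(1)$ steps and uses only forward moves.

## IV. Theoretical Analysis

We first count the start–goal pairs that the timetable sends to a given place.

**Lemma 7 (Timetable Loads).** *Fix a stage, an axis of length $M$ and a coordinate value $p\in[M]$. Count the long one-dimensional start–goal pairs whose waypoint, under the timetable for regular and plane robots, has coordinate $p$.*

1. *There are at most $M+O(\lambda)$ such pairs.*
2. *In a fine stage of this axis, at most $M/\Gamma+O(\lambda)$ advance in each direction.*
3. *In a coarse stage of this axis, at most $Mf(p)+O(\lambda)$ advance in each direction, and at most $M(1-2f(p))+O(\lambda)$ rest.*

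*Proof.* Suppose first that the stage is not a coarse stage of this axis. The waypoint minus $s$ then depends only on $g-s$, so $g-s$ and $p$ determine the pair. Before the coarse stages, $s=p+O(\lambda)$. After them, $g=p+O(\lambda)$. In either case, $g-s$ has at most $M+O(\lambda)$ possible values. For a given direction, the condition $j\equiv\gamma\pmod\Gamma$ leaves at most $M/\Gamma+O(\lambda)$ values.

Now consider the $k$-th coarse stage, with $\tau=k\lambda$, and pairs with $g>s$. If $e$ advances have been made, then $e$ determines $s=p-e\lambda-O(b)$. Write $u_+=\max(u,0)$. There are three cases.

*Waiting: $k\le k_0$.* Here $e=0$ and $p-b\le g\le M-\tau$. There are at most $(M-\tau-p)_++O(\lambda)$ pairs.

*Advancing: $k_0<k\le k_0+j$.* Here $e=k-1-k_0$, so each value of $e$ allows at most $\lambda$ goals. The conditions $s\ge1$, $k_0\ge0$ and $g\ge p$ give

$$(\tau+p-M)_+-\lambda\le e\lambda\le\min(p,\tau).$$

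Since $\min(p,\tau)-(\tau+p-M)_+=\min(p,\tau,M-p,M-\tau)$, there are at most $Mf(p)+O(\lambda)$ pairs.

*Finished: $k>k_0+j$.* Here $e=j$, so again each value of $e$ allows at most $\lambda$ goals. Also $g=p+O(\lambda)$, whence $e\lambda\le\tau+p-M+O(\lambda)$. There are at most $(\tau+p-M)_++O(\lambda)$ pairs.

At most $|M-\tau-p|+O(\lambda)$ pairs with $g>s$ therefore rest. Reflection gives the same advancing bound for $g<s$, and a resting bound of $|p-\tau|+O(\lambda)$. Finally,

$$|M-\tau-p|+|p-\tau|=\max(|M-2\tau|,|M-2p|)=M(1-2f(p))+O(\lambda).$$

This proves (3). Adding the three counts gives (1) for coarse stages. ∎

Thus the timetable keeps the density asymptotically uniform although no robot ever moves backward. This is what permits every $\rho<1$.

**Lemma 8 (Random Instances).** *With high probability, the instance and its reverse both satisfy (T1)–(T4).*

*Proof.* They have the same distribution, so it suffices to treat one.

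*(T1), (T2) and (T4c).* Fix a waypoint coordinate. A short component allows $O(b)$ one-dimensional pairs. A long component allows $O(m)$: use Lemma 7 for regular and plane robots, and note for narrow robots that either $s=p\pm\theta$ or $g=p$.

By (1), the expected number of robots with $j$ short components and a given waypoint is $\tilde O(m^{-j})$. For a bounded number of distinct robots, (1) lets us multiply these bounds. The same bound holds for a given start.

A violation of (T1) in a given cube involves at most four robots with at least four short components in total. Its probability is $\tilde O(m^{-4})$, and there are $O(m^3)$ relevant cubes.

In a given tube, the expected number of line robots or witnesses is $\tilde O(m^{-1})$. That of point robots is $\tilde O(m^{-2})$. A violation of (T2) or (T4c) thus has probability $\tilde O(m^{-3})$, and there are $O(m^2)$ relevant tubes. Union bounds, also over $t$, prove these conditions.

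*(T3).* Let $J$ count the robots in a fixed set $\mathcal A$ of start–goal pairs. For $\nu\ge\rho|\mathcal A|/(N-q)$, (1) gives $\mathbb E(J)_q\le\nu^q$. By Markov's inequality,

$$\Pr\big(J\ge(1+\epsilon/20)\nu+q\big)\le(1+\epsilon/20)^{-q}.$$

This is smaller than every inverse power of $m$.

Multiply the counts of Lemma 7 over the three coordinates and sum over a block. For each advancing class, we may take $\nu=(\rho f+\epsilon/2+o(1))H^3$. For the resting class, we may take $\nu=(\rho(1-2f)+o(1))H^3$. A union bound proves (T3).

*(T4a,b).* Reveal the instance as the tasks examine it, including the label and goal of each robot found. A fresh site is still in its initial state. The goals are independent of the starts. Hence, while fewer than $\epsilon N$ sites have been revealed, the next fresh site is empty with conditional probability at least $3\epsilon$.

Until the first violation of (T4a), each task reveals at most $3q+3$ sites. There are $O(N/\ell)$ tasks in the grid, so only $o(N)$ sites are revealed. The probability of a violation is therefore at most $N(1-3\epsilon)^q=o(1)$.

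Similarly, $q$ given cross-sections are all initially nonempty with probability at most $(1-(3\epsilon)^3)^q$. A union bound proves (T4b). ∎

**Proposition 1 (Upper Bounds).** *With high probability, Algorithm 1 returns in polynomial time a plan with total distance $\sum_i d_i+2X$ and makespan $m_1+m_2+m_3+O(m/\log m)$.*

*Proof.* Assume the conclusion of Lemma 8. Section III shows that all choices exist and that the openings and transitions are collision-free. In a stage, Lemmas 3 and 6 exclude collisions within the two groups of robots. The private lines exclude collisions between the groups.

Every move is forward, except for the two extra moves of one robot in each inverted pair. The stages take $m_1+m_2+m_3+O(\lambda)$ steps. The two openings and the $T+1$ transitions take $\tilde O(1)$ steps. The construction uses only graph searches and greedy choices, and is polynomial in $N$. ∎

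**Proposition 2 (Lower Bounds).** *With high probability, every plan has total distance at least $\sum_i d_i+2X$ and makespan at least $m_1+m_2+m_3-O(m/\log m)$.*

*Proof.* The robots of an inverted pair have unique shortest paths, both on their common line. They cannot reverse their order while staying on it, so one must leave the line. The grid is bipartite, so that robot makes at least two extra moves. By (T2), the inverted pairs are disjoint with high probability.

The makespan bound is the corner argument of [1]. Take cubes of side $\lfloor m/\ln m\rfloor$ at two opposite corners. With high probability, the first contains $\Omega(m^3/\ln^3m)$ starts. Reveal their goals one at a time. Until one falls in the second cube, each does so with conditional probability $\Omega(1/\ln^3m)$. With high probability, some robot must therefore travel between the two cubes. ∎

**Proposition 3 (Number of Detours).** *For each fixed $j$, $\Pr(X=j)=e^{-\mu}\mu^j/j!+o(1)$.*

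*Proof.* A possible inverted pair is specified by a line, two starts and two goals on it. The number of possibilities is

$$I=\sum_{a=1}^3\frac{N}{m_a}\binom{m_a}{2}^2,\qquad\text{and}\qquad I\rho^2/N^2=\mu+o(1).$$

For fixed $k$, all but an $o(1)$ fraction of the ordered $k$-tuples of possibilities use disjoint sites. By (1), tuples of inverted pairs with no common robot contribute $\mu^k+o(1)$ to $\mathbb E(X)_k$.

Consider a group of $u$ robots connected through inverted pairs. The first robot is confined to a line, which allows $O(Nm)$ start–goal pairs. Each further robot is confined to a line through an earlier start, which allows $O(m^2)$ pairs. By (1), the expected number of such groups is $O(m^{2-u})$.

A tuple with a shared robot contains a group with $u\ge3$, so all such tuples contribute $o(1)$. Thus $\mathbb E(X)_k=\mu^k+o(1)$. Since $\mu$ is bounded, the method of moments applies along every subsequence on which $\mu$ converges. ∎

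Propositions 1–3 prove Theorem 1.

**Corollary 1 (Shortest Paths for All Robots).** *Under the assumptions of Theorem 1, a plan in which every robot follows a shortest path exists with probability $e^{-\mu}+o(1)$. With the same asymptotic probability, Algorithm 1 finds such a plan with makespan ratio $1+O(1/\log m)$.*

At density $1/3$, the limiting probability is $e^{-1/12}\approx0.92$ on a cube. It is $e^{-73/288}\approx0.78$ for the $4:2:1$ aspect ratio studied in [1]. The fixed-height setting of [1] behaves differently.

**Corollary 2 (Fixed Height).** *Suppose instead that $m_3$ is fixed and $m_2\ge\alpha m_1$, with $0<\rho<1$ fixed. With high probability, no plan lets every robot follow a shortest path.*

*Proof.* Now $N=\Theta(m^2)$. The counts in Proposition 3 give $\mathbb EX=\Theta(m)$ and $O(m)$ expected connected groups of three robots. Hence $\mathbb EX^2\le(1+o(1))(\mathbb EX)^2+O(m)$. By Chebyshev's inequality, an inverted pair exists with high probability. ∎

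## V. Conclusion

For random instances on obstacle-free 3D grids of bounded aspect ratio, at any fixed density below one, minimum total distance is compatible with asymptotically minimum makespan. With high probability, both are achieved by one polynomial time algorithm. The only unavoidable detours come from an asymptotically Poisson number of pairs that must pass each other on a grid line.

The proof does not cover fully occupied grids, obstacles or vehicle dynamics. It also leaves open whether, with high probability, a single plan attains the exact minimum of both costs.
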